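\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\proof}{\noindent{\bf Proof}\quad}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\calX}{{\cal X}}
\newcommand{\calF}{{\cal F}}
\DeclareMathOperator{\dist}{dist}

\title{Discrete Ginzburg-Landau Energy and Its Global Minimization:
Approximation by Canonical Duality and Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Ginzburg-Landau energy couples $N$ double well potentials, each in $q$ variables, through $p$-th powers of differences along the edges of a weighted graph. The field is prescribed at some sites. For fixed integers $p,q\ge2$, we study how well the global minimum can be approximated in polynomial time. Rounding the dual of the canonical dual gives the ratio $O(1)$ if $p<q$, $O(\log N)$ if $p=q$, and $O(N^{p/q-1})$ if $p>q$. We prove matching conditional lower bounds for all algorithms. For $p<q$ there is no approximation scheme unless $\mathrm P=\mathrm{NP}$. For $p=q$ the order $\log N$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p>q$ the exponent is optimal unless the closest vector problem can be efficiently approximated within a polynomial factor. The logarithmic lower bound already holds for the classical case $p=q=2$ with unit coefficients on subsets of the cubic lattice $\Z^3$. For $p=q=2$ we also show that the worst ratio of the minimum to the canonical dual value is $(\frac14+o(1))\ln N$, and that square grids attain it.
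\end{abstract}
{\bf Key Words:} Double well potential, Generalized Ginzburg-Landau functional, Canonical duality, Polynomial optimization, Hardness of approximation.

\section{Introduction}

Fix integers $p,q\ge2$. We study the following problem on a graph with a set $V$ of $N\ge2$ sites and with bonds $i\sim j$:
\begin{equation}\label{GL}
(\mathrm{GL}):\quad
\begin{array}{rl}
P=\min&\displaystyle E(u)=\sum_{i\sim j}w_{ij}|u_i-u_j|^p+\sum_{i\in V}\alpha_i\big(|u_i|^2-\beta_i\big)^2\\[3mm]
\mbox{s.t.}&u_i\in\R^q\ \ (i\in V),\qquad u_i=g_i\ \ (i\in S).
\end{array}
\end{equation}
Here $w_{ij},\alpha_i,\beta_i\ge0$, and $S\subseteq V$ is a set of \emph{pinned} sites with given values $g_i\in\R^q$. A field $u$ that satisfies the constraints is called \emph{admissible}.

The motivation is the functional
\begin{equation}\label{cont}
I^\alpha(v)=\int_\Omega |\nabla v|^p+\alpha(|v|^2-1)^2,\qquad v:\Omega\subset\R^n\to\R^q,
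\end{equation}
of which (\ref{GL}) on a grid is a finite difference version. The case $p=q=2$ is the classical model of a superfluid. The case $p=n$ is, up to normalization, the generalized Ginzburg-Landau functional of \cite{FGLSX,Jerrard}.

Fang, Gao, Lin, Sheu and Xing \cite{FGLSX} proposed to minimize this functional by mathematical programming. After discretizing it, they bounded the sum of fourth powers by the square of a sum of squares, which leaves a single double well. They solved that problem by canonical duality \cite{GS}, with no duality gap, and showed that the dual of its dual is a convex program. Its local extrema are described in \cite{XSFX}. Two questions about the original sum of $N$ wells remain. How much does canonical duality lose on it? Can another method lose less?

For $q=1$ the energy is submodular, and the methods of \cite{Bach} apply. For $q=2$, Condat \cite{Condat} gave a semidefinite relaxation of the unit-vector version and observed that it is often, but not always, exact. Agrawal et al.\ \cite{Agrawal} treat the three-dimensional unit-vector model heuristically, and note that it is NP-hard once the angles are discretized. Approximation ratios and conditional lower bounds are known for \emph{maximizing} quadratic forms over unit vectors \cite{BOV,Heilman}. Those results allow an error proportional to the total weight of the bonds. For a discretization of (\ref{cont}), such an error is far larger than $P$ itself.

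We measure the error against $P$, with the energy normalized as in (\ref{GL}). An algorithm has \emph{ratio} $r$ if, given rational data and $\eta\in(0,1)$, it returns a number in $[P,rP+\eta]$ in time polynomial in the input length and $\log(1/\eta)$. Theorems \ref{alg} and \ref{hard} give the following classification on general graphs.

\begin{center}
\begin{tabular}{c|c|c|l}
&achieved&impossible&unless\\\hline
$p<q$&$O(1)$&$1+c$&$\mathrm P=\mathrm{NP}$\\
$p=q$&$O(\ln N)$&$c\ln N$&$\mathrm{NP}\subseteq\mathrm{BPP}$\\
$p>q$&$O(N^{p/q-1})$&$N^{p/q-1-\epsilon}$&polynomial-factor CVP is in P
\end{tabular}
\end{center}

\noindent Here $c>0$ depends on $p,q$, the number $\epsilon>0$ is arbitrarily small, and CVP is the closest vector problem. Theorem \ref{three} carries the logarithmic lower bound, under the same assumption, into three-dimensional space for $q=2$ and $p\in\{2,3\}$. It applies to subsets of $\Z^3$ with unit coefficients, and to (\ref{cont}) itself on unions of cubes where $v$ is prescribed on some cubes and free elsewhere. Theorem \ref{gap} and Section \ref{example} show, without any assumption, that the worst multiplicative canonical duality gap for $p=q=2$ is $(\frac14+o(1))\ln N$.

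The three rates have a common origin. On a $q$-dimensional grid with $N$ sites, they are the ratio of the energy of one vortex to the energy of a smooth field. To prove the lower bounds for $p\ge q$, we represent integer unknowns by Brouwer degrees so that each violated linear equation forces a vortex. The energy of a vortex is estimated by the method of Jerrard \cite{Jerrard} and Sandier \cite{Sandier}. Linear systems were earlier encoded in cell complexes to prove hardness of homology localization \cite{CF}, and winding numbers were used to prove hardness of graph colouring \cite{KOWZ}. We know of no earlier superconstant lower bound on the ratio for (GL).

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $q$, unless a subscript indicates otherwise.

\section{Canonical dual and dual of the dual problem}

Introduce the quadratic measure and the finite convex function
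\[
\Lambda(u)=\big((|u_i-u_j|^2)_{i\sim j},(|u_i|^2)_{i\in V}\big),\qquad
W(\xi)=\sum_{i\sim j}w_{ij}(\xi_{ij})_+^{p/2}+\sum_i\alpha_i(\xi_i-\beta_i)^2 .
\]
Then $E=W\circ\Lambda$. With $W^*$ the convex conjugate, the canonical dual value is
\[
D=\sup_\sigma\Big\{\inf_{u\ \rm admissible}\langle\sigma,\Lambda(u)\rangle-W^*(\sigma)\Big\}.
\]
By Fenchel's duality theorem, $D$ is the infimum of $W$ over the convex hull of $\{\Lambda(u):u\mbox{ admissible}\}$. In particular $D\le P$. This dual of the dual is the original problem with one more component.

\begin{pro}\label{bidual}
We have
\begin{equation}\label{lift}
D=\min\{E(x):\ x_i=(y_i,z_i)\in\R^q\times[0,\infty),\ \ x_i=(g_i,0)\mbox{ for }i\in S\}.
\end{equation}
For rational data, a feasible $x$ with $E(x)\le D+\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$.
\end{pro}
\proof A point of the convex hull has the form $\Ex\Lambda(u)$ for a random admissible field $u$. Put $y_i=\Ex u_i$ and $z_i=(\Ex|u_i-y_i|^2)^{1/2}$. Then $|x_i|^2=\Ex|u_i|^2$, and $|x_i-x_j|^2\le\Ex|u_i-u_j|^2$ by the triangle inequality in $L^2$. Hence $E(x)\le W(\Ex\Lambda(u))$. Conversely, for a unit vector $\nu\in\R^q$, $\Lambda(x)$ is the average of $\Lambda(y+z\nu)$ and $\Lambda(y-z\nu)$. So the two infima agree. Take a rational $R\ge\max\{2,|g_i|,\sqrt{\beta_i}\}$. Projecting every $x_i$ onto the ball of radius $R$ does not increase $E$, so the minimum is attained.

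Let $Y$ have the columns $y_i$, $i\notin S$, and let $X$ be a symmetric matrix indexed by the same sites. In $\Lambda(u)$, replace the products $u_i\cdot u_j$ of unknowns by $X_{ij}$ and the remaining $u_i$ by $y_i$. Minimize $W$ of this affine expression subject to $X\succeq Y^TY$ and $X_{ii}\le R^2$. Each $x$ in (\ref{lift}) with all $|x_i|\le R$ gives a feasible point of the same value. Each feasible point gives an $x$ of no larger value, through $z_i=(X_{ii}-|y_i|^2)^{1/2}$. The feasible set is convex and bounded, and it contains a ball of constant radius around $(Y,X)=(0,I)$. The ellipsoid method \cite{GLS} therefore applies.
\eproof

\begin{Remark}{\em
The convexity gained from a component in which the boundary data vanish is known in the continuum. See the uniqueness theorem of Ignat, Nguyen, Slastikov and Zarnescu \cite{INSZ}.}
\end{Remark}

\section{Approximate global minimum solution to the (GL) problem}

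We now remove the extra component by a map that fixes $\R^q\times\{0\}$ and preserves norms. Such a map leaves the pinned values and all the wells unchanged, so only the bonds need to be estimated. We average radial projections over their centre, a device used for Sobolev maps by Hardt, Kinderlehrer and Lin \cite{HKL}. For $p\ge q$ that average diverges. On a graph, however, the centre has only $N$ points to avoid. Put
\[
\rho(N)=1\quad(p<q),\qquad \rho(N)=\ln N\quad(p=q),\qquad \rho(N)=N^{p/q-1}\quad(p>q).
\]

\begin{thm}\label{alg}
Every instance of {\rm(GL)} satisfies $D\le P\le C\rho(N)D$. There is a deterministic algorithm of ratio $C\rho(N)$, and it returns an admissible field with that guarantee.
\end{thm}
\proof For $x=(y,z)\ne0$ with $z\ge0$, and for $b\in[0,1]^q$, let
\[
\lambda_b(x)=\frac{|x|}{|y+zb|},\qquad \Phi_b(x)=\lambda_b(x)(y+zb),
\]
where $\Phi_b(x)$ is defined when $\lambda_b(x)<\infty$. Set $\lambda_b(0)=0$ and $\Phi_b(0)=0$. The inequality $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$ gives
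\begin{equation}\label{lip}
|\Phi_b(x)-\Phi_b(x')|\le\big(1+2\sqrt{1+q}\,\lambda_b(x)\big)|x-x'|.
\end{equation}

Choose $b$ uniformly from the grid $\{1/K,2/K,\dots,1\}^q$. Suppose that $\lambda_b(x)>t\ge2$. Then $|x|\le|y|+z\le|x|/2+(1+\sqrt q)z$, so $|x|\le Cz$, and $b$ lies within $C/t$ of $-y/z$. Hence, for a constant $C_1$,
\[
\Pr\{\lambda_b(x)>t\}\le C_1t^{-q}\qquad(1\le t\le K).
\]
Let $x$ be feasible in (\ref{lift}) and take $K=\lceil(2C_1N)^{1/q}\rceil$. With probability at least $1/2$, we have $\lambda_b(x_i)\le K$ for all $i$. Conditioned on this event, the mean of $\lambda_b(x_i)^p$ is at most
\[
2\Big(1+pC_1\int_1^Kt^{p-1-q}\,dt\Big)\le C\rho(N).
\]
By (\ref{lip}), for some grid point $b$ the admissible field $u_i=\Phi_b(x_i)$ has $E(u)\le C\rho(N)E(x)$. The algorithm computes a rational $x$ by Proposition \ref{bidual}, tries all $K^q=O(N)$ grid points, and returns the best field to sufficient precision.
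\eproof

For the quadratic gradient term, a more careful choice of the map gives explicit constants.

\begin{thm}\label{gap}
Let $p=2$. If $q=2$, then $P\le(\frac14+o(1))(\ln N)D$ as $N\to\infty$, uniformly over all instances. If $q\ge3$, then $P\le\frac{q-1}{q-2}D$.
\end{thm}
\proof Let $x$ solve (\ref{lift}). Sites with $x_i=0$ are sent to $0$, and the lengths of their bonds do not change.

\emph{The case $q=2$.} Identify $\R^2$ with $\mathbb C$ and write $[v]=v/|v|$. The stereographic coordinate $\zeta_i=y_i/(|x_i|+z_i)$ lies in the closed unit disc. For $|a|<1$, put
\[
F_a(\zeta)=[\zeta-a]\,[1-\bar a\zeta],\qquad u_i=|x_i|F_a(\zeta_i).
\]
This is the canonical harmonic map of \cite{BBH} with a vortex at $a$. It equals $\zeta$ when $|\zeta|=1$, so $u$ is admissible. We have
\[
|x_i-x_j|^2=(|x_i|-|x_j|)^2+|x_i||x_j|\chi^2,\qquad
\chi^2=\frac{4|\zeta_i-\zeta_j|^2}{(1+|\zeta_i|^2)(1+|\zeta_j|^2)} .
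\]
The same formula holds for $|u_i-u_j|^2$ with $|F_a(\zeta_i)-F_a(\zeta_j)|$ in place of $\chi$.

Fix a small $\tau>0$. Draw $a$ from the probability density $\mu(a)=\frac2\pi(1+|a|^2)^{-2}$ on the disc. Let $A$ be the event that $|a|\le1-\tau$ and $|a-\zeta_i|\ge\tau N^{-1/2}$ for all $i$. Then $\Pr A\ge1-6\tau$. Consider a bond with $|\zeta_i|\ge|\zeta_j|$ and $d=|\zeta_i-\zeta_j|>0$, and note that $d\le\chi$. Let $(r,\theta)$ be polar coordinates of $a$ about $\zeta_i$, with $\theta=0$ pointing to $\zeta_j$. The quantity $\delta=\big|[\zeta_i-a]-[\zeta_j-a]\big|$ satisfies
\[
\delta\le\min\{2,2d/r\},\qquad\mbox{and}\qquad \delta\le\frac{d\,|\sin\theta|}{(1-\tau)r}\quad\mbox{if } r\ge d/\tau .
\]
The regions $r<d/\tau$ and $r>\tau$ contribute at most $C_\tau d^2$ to $\Ex(\delta^2 1_A)$. In the rest of $A$ we have $\tau N^{-1/2}\le r\le\tau$ and $\mu(a)\le(1+C\tau)\mu(\zeta_i)$. Its contribution is at most
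\[
(1+C\tau)\,\mu(\zeta_i)\,\pi d^2\cdot\tfrac12\ln N\le(1+C\tau)\tfrac14\chi^2\ln N .
\]
On $A$, the factor $[1-\bar a\zeta]$ is $(2/\tau)$-Lipschitz. Thus
\[
\Ex\big(|F_a(\zeta_i)-F_a(\zeta_j)|^2\,\big|\,A\big)\le\big((\tfrac14+C\tau)\ln N+C_\tau\big)\chi^2 .
\]
Since $\tau$ is arbitrary, the first claim follows.

\emph{The case $q\ge3$.} We adapt Gaussian projection rounding \cite{BOV} so that it fixes the pinned values. Let $G$ be a standard Gaussian vector in $\R^q$, let $t$ be an independent copy of $|G|$, and put $\Phi(x)=|x|\,[ty+zG]$. Almost surely, $ty+zG$ vanishes at no nonzero point of the segment from $x_i$ to $x_j$. By integration along this segment, it suffices to show that $\Ex|\Phi'(x)\xi|^2\le k|\xi|^2$, where $k=\frac{q-1}{q-2}$.

By homogeneity, let $x=(s\omega,s')$ with $|\omega|=1$ and $s^2+s'^2=1$. The radial derivative is a unit vector orthogonal to the tangential derivatives. So we may take $\xi=a(s'\omega,-s)+b(e,0)$, with $e$ a unit vector orthogonal to $\omega$. The expectation is unchanged if we apply a uniformly random orthogonal matrix to $(\omega,e)$. Then $H=t\omega$ is standard Gaussian, and $v=sH+s'G$ and $v'=s'H-sG$ are independent standard Gaussians. With $\Pi$ the projection onto $v^\perp$,
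\[
\Phi'(x)\xi=\Pi\big(av'+b|H|e\big)/|v| .
\]
The cross term has mean zero, by the symmetry $e\mapsto-e$. Since $\Ex|v|^{-2}=1/(q-2)$, the coefficient of $a^2$ is $k$. Averaging over $e\perp H$ turns $|H|^2|\Pi e|^2$ into $|H|^2-|\Pi H|^2/(q-1)$. As $H=sv+s'v'$, the coefficient of $b^2$ is $s^2+s'^2(\frac q{q-2}-\frac1{q-2})\le k$.
\eproof

\section{Vortices and linear equations}\label{circuit}

In this section $p\ge q$. For an integer $T$, always assumed larger than a suitable constant, put
\[
M=T^{p+2},\qquad \kappa=\ln T\quad(p=q),\qquad \kappa=1\quad(p>q).
\]

We first recall the ball construction of \cite{Jerrard,Sandier}, with its short proof. The degree of a nonvanishing map $v$ means the degree of $v/|v|$.

\begin{lem}\label{balls}
Let $v:\R^q\to\R^q$ be locally Lipschitz. Suppose that $|v|\ge\theta>0$ outside finitely many closed balls whose radii sum to $r_0$, and that $v$ has nonzero degree on large spheres. For every $r_1>r_0$ there are balls with radii summing to $r_1$, each containing an initial ball, on whose union
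\[
\int|\nabla v|^q\ge c_q\theta^q\ln(r_1/r_0).
\]
Here $c_q>0$, and $c_2=2\pi$.
\end{lem}
\proof Whenever two balls meet, replace them by a ball that contains both and whose radius is the sum of theirs. While the balls are disjoint, dilate each about its centre according to $dr=r\,dt$. The radii sum to $r_0e^t$ at time $t$, and there are finitely many mergers. The degrees on the boundary spheres have a nonzero sum, so one of them is nonzero. On that sphere, of radius $r$, the degree formula and H\"older's inequality give $\int|\nabla v|^q\ge c_q\theta^q/r$. The regions swept out at different times are disjoint. Integrate over $0\le t\le\ln(r_1/r_0)$.
\eproof

Let $Q\subset\R^q$ be a lattice box and let $u$ be a field on $Q\cap\Z^q$. Write $E_Q(u)$ for the nearest neighbour energy with $w=\alpha=\beta=1$. Write $E_{\partial Q}(u)$ for the part carried by the sites and bonds contained in $\partial Q$. The multilinear interpolant $\tilde u$ satisfies
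\begin{equation}\label{interp}
\int_Q|\nabla\tilde u|^p\le CE_Q(u),\qquad\int_{\partial Q}|\nabla\tilde u|^p\le CE_{\partial Q}(u),
\end{equation}
where gradients on $\partial Q$ are tangential. Moreover, for $\theta<1$, a unit cube or face on which $|\tilde u|<\theta$ somewhere carries energy at least $c_\theta>0$.

\begin{lem}\label{defect}
There is $c_0>0$ with the following property. If the sides of $Q$ are between $M$ and $11M$, and
\begin{equation}\label{good}
E_Q(u)+TE_{\partial Q}(u)<c_0\kappa,
\end{equation}
then $|\tilde u|\ge1/2$ and $|\nabla\tilde u|\le C$ on $\partial Q$, and $\tilde u$ has degree zero on $\partial Q$.
\end{lem}
\proof Since $E_{\partial Q}(u)<c_0$, the bounds on $\partial Q$ hold for small $c_0$. If $p>q$, then $|\tilde u|\ge1/2$ in all of $Q$, and the degree is zero.

Let $p=q$ and suppose that the degree is not zero. Extend $\tilde u$ outside $Q$ to be constant along rays from the centre of $Q$. The set $\{|\tilde u|<1/2\}$ lies in at most $C\ln T$ unit cubes of $Q$. Apply Lemma \ref{balls} with $r_0\le C\ln T$ and $r_1=T$. The resulting balls lie within distance $2T$ of $Q$. By (\ref{interp}),
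\[
c\ln\frac T{C\ln T}\le\int_Q|\nabla\tilde u|^q+CT\int_{\partial Q}|\nabla\tilde u|^q\le Cc_0\ln T .
\]
This is false for small $c_0$ and large $T$.
\eproof

A \emph{short system} is a list of $m$ equations in integer unknowns $d_v$, each of the form
\[
d_{v_1}+\dots+d_{v_k}=b,\qquad 1\le k\le5,\quad b\in\{0,1\}.
\]
An unknown may be repeated within an equation, and every unknown occurs somewhere. We associate an instance of (GL) with such a system.

Let $J=[0,1]^{q-1}$ and $\nu=(0,\dots,0,1)\in\Sph^{q-1}$. For a point of $J$, let $a$ be its displacement from the centre of $J$ and let $h$ be its distance to $\partial J$. The formula
\[
\Theta=\frac{(2ha,\ |a|^2-h^2)}{|a|^2+h^2}
\]
defines a Lipschitz map $J\to\Sph^{q-1}$. It is rational at rational points and equals $\nu$ on $\partial J$. It maps the interior of $J$ homeomorphically onto $\Sph^{q-1}\setminus\{\nu\}$, and we orient the sphere so that its degree is one. Write points of $J$ as $(s,s')$ with $s'\in J'=[0,1]^{q-2}$; for $q=2$ there is no $s'$. Extend $\Theta$ periodically in $s$. For $d\in\Z$, the map $\Theta_d(s,s')=\Theta(ds,s')$ equals $\nu$ on $\partial J$ and has degree $d$.

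We build a complex $\calX$ from two kinds of \emph{cells}, with coordinates $(t,s,s')$. Certain copies of $J$ in their boundaries are called \emph{ports}.
\begin{itemize}
\item Each equation has a cell $[1,2]\times[0,11]\times J'$. Its $j$-th input port is $\{1\}\times[2j-1,2j]\times J'$, for $j\le k$. Its output port is $\{2\}\times[1,2]\times J'$.
\item Each term of each equation has a \emph{wire} $[0,1]\times J$, with ports at $t=0$ and $t=1$. The port $t=1$ of the $j$-th wire of an equation is glued, by translation, to its $j$-th input port.
\item The ports $t=0$ of all wires belonging to the same unknown $d_v$ are identified. We call the result the port of $v$.
\end{itemize}
Let $\calX_0$ be the union of the cell boundaries with the relative interiors of the ports of the wires removed. Define $g$ on $\calX_0$ by $g=\Theta_b$ on the output port of an equation with right side $b$, and $g=\nu$ elsewhere.

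The sites are the points of $\calX$ with coordinates in $M^{-1}\Z$. Those in $\calX_0$ are pinned to $g$. Dilating each cell by $M$ to a lattice box $Q$, we set
\begin{equation}\label{F}
\calF(u)=\sum_{\rm cells}\big(E_Q(u)+TE_{\partial Q}(u)\big).
\end{equation}
This is an instance of (GL) with rational data and $N\le CmM^q$.

\begin{lem}\label{sound}
Suppose that $|u-g|\le1/10$ at the sites of $\calX_0$. Then there is an integer vector $d$ with $\max|d_v|\le CM^{q-1}$ that violates at most $\calF(u)/(c_0\kappa)$ equations.
\end{lem}
\proof The interpolant $\tilde u$ is continuous on $\calX$, and $|\tilde u-g|\le1/5$ on $\calX_0$. Call a cell good if it satisfies (\ref{good}). On a port of a good cell, $\tilde u$ does not vanish, and it is near $\nu$ on the boundary of the port. Define the degree of the port as the Brouwer degree of $\tilde u/|\tilde u|$ at $-\nu$. This degree is the same at all points of the hemisphere centred at $-\nu$. By Lemma \ref{defect} and the area formula, its absolute value is at most $CM^{q-1}$. Let $d_v$ be the degree of the port of $v$ if that port belongs to a good cell, and let $d_v=0$ otherwise.

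The boundary of a good cell has degree zero. Only the ports contain preimages of $-\nu$, and the two faces $t=\mathrm{const}$ have opposite orientations. So a good wire has the same degree at both ends. For a good equation cell, the input degrees sum to the output degree, and the latter is $b$ by linear homotopy to $g$. Consequently, each violated equation has a cell or a wire that is not good. Different equations have different cells and wires.
\eproof

\begin{lem}\label{complete}
Let $B\ge1$, and let an integer vector $d$ with $\max|d_v|\le B$ violate $m'$ equations. In the cell of each violated equation, choose a point $\xi_0$ at distance at least $1/4$ from the boundary. There is a map $U:\calX\to\Sph^{q-1}$, equal to $g$ on $\calX_0$, that satisfies
\begin{equation}\label{cone}
|U(\xi)-U(\xi')|\le CB\,|\xi-\xi'|/|\xi-\xi_0|
\end{equation}
in these cells and is $CB$-Lipschitz in all other cells. Moreover,
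\[
\calF(U)\le CB^p\,(mM^{q-p}+m'\kappa).
\]
\end{lem}
\proof On a wire of $d_v$, put $U=\Theta_{d_v}(s,s')$. Together with $g$, this determines $U$ on all cell boundaries.

Consider a satisfied equation. Let $\theta_1,\theta_2$ be the continuous piecewise linear functions of $s$ that vanish at $0$ and have the following slopes. The function $\theta_1$ has slope $d_{v_j}$ on $[2j-1,2j]$, the function $\theta_2$ has slope $b$ on $[1,2]$, and all other slopes are zero. Both equal $b$ at $s=11$. Hence
\[
U=\Theta\big((2-t)\theta_1(s)+(t-1)\theta_2(s),\,s'\big)
\]
has the required boundary values. For a violated equation, extend the boundary values to be constant along rays from $\xi_0$, and put $U(\xi_0)=\nu$. This gives (\ref{cone}).

The wells contribute nothing to $\calF(U)$. The bulk term of a Lipschitz cell is at most $CM^q(B/M)^p$. Each boundary term is at most $CTM^{q-1}(B/M)^p$. The bulk term of a violated cell is at most $CB^p\sum_{1\le r\le CM}r^{q-1-p}\le CB^p\kappa$.
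\eproof

\section{Lower bounds for all algorithms}

We use the following result of Harsha, Khot, Lee and Thiruvenkatachari \cite{HKLT}. Consider systems of three-variable linear equations modulo $2$ in $n$ unknowns, and let $\delta=(\log n)^{-2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes the systems in which a fraction $1-\delta$ can be satisfied from those in which at most a fraction $\frac12+\delta$ can. For each small constant $\delta>0$, this problem is NP-hard by H\aa stad's theorem \cite{Hastad}. There are $O(n^3)$ distinct equations, so after rounding multiplicities we may assume that the number of equations is polynomial in $n$.

\begin{pro}\label{lin}
There are absolute constants $\gamma>0$ and $\Delta$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following two cases cannot be distinguished in polynomial time. The input is a short system of $m$ equations in which every unknown occurs at most $\Delta$ times.
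\begin{itemize}
\item[\rm(Y)] Some vector with entries in $\{-1,0,1\}$ violates at most $m/\ln m$ equations.
\item[\rm(N)] Every integer vector violates at least $\gamma m$ equations.
\end{itemize}
If $m/\ln m$ is replaced by $\delta m$, for any small constant $\delta>0$, the problem is NP-hard.
\end{pro}
\proof Apply the degree reduction of \cite{PY} to the system modulo $2$. Give each occurrence of an unknown its own copy. Join the copies by a graph of bounded degree and edge expansion at least one, and add the equation $x+x'=0$ for each edge. Replacing all copies by their majority value does not increase the number of violated equations. So the least number of violations is unchanged, and the number of equations grows by at most a constant factor.

Now replace each congruence $\sum d_{v_j}\equiv b$ by the integer equation $\sum d_{v_j}+d'+d'=b$, with a new unknown $d'$. A $0$--$1$ solution of the congruence extends with $d'\in\{0,-1\}$. Every integer solution of the equation solves the congruence.
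\eproof

For $p>q$ we use the closest vector problem. The input of $\mathrm{CVP}_K$ consists of an integer matrix $A$ with independent columns, an integer vector $f$ and a positive integer $r$, of total length $\ell$. The task is to distinguish
\[
\min_{z\ \rm integer}\|Az-f\|_\infty\le r\qquad\mbox{from}\qquad\min_{z\ \rm integer}\|Az-f\|_\infty>\ell^Kr .
\]
Using the Euclidean norm only changes $K$. No polynomial-time algorithm is known for any constant $K$, and hardness of polynomial-factor lattice problems is a standard assumption in cryptography \cite{Peikert}.

\begin{thm}\label{hard}
Fix integers $p,q\ge2$ and consider {\rm(GL)} on general graphs.
\begin{itemize}
\item[\rm(a)] Let $p=q$. For some $c>0$, an algorithm of ratio $c\ln N$ for all large $N$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. An algorithm of any constant ratio would imply $\mathrm P=\mathrm{NP}$.
\item[\rm(b)] Let $p>q$ and $0<\epsilon<p/q-1$. An algorithm of ratio $N^{p/q-1-\epsilon}$ would solve $\mathrm{CVP}_K$ in polynomial time for some constant $K$.
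\item[\rm(c)] For some $c>0$, an algorithm of ratio $1+c$ would imply $\mathrm P=\mathrm{NP}$.
\end{itemize}
\end{thm}
\proof (a) Take a system from Proposition \ref{lin} and form (\ref{F}) with $T=m$. Then $\ln N\le C\ln m$. In case (Y), Lemma \ref{complete} gives $P\le Cm$. In case (N), Lemma \ref{sound} gives $P\ge c_0\gamma m\ln m$. An algorithm of ratio $c\ln N$ separates these cases when $c$ is small. With $\delta m$ violations in case (Y), we have $P\le Cm(1+\delta\ln m)$ instead. The two cases are then separated by a factor $c/\delta$ for large $m$.

\medskip
(b) We convert an instance of $\mathrm{CVP}_K$ into a short system. In the first case, Cramer's rule bounds the entries of a suitable $z$ by $2^L$, with $L$ polynomial in $\ell$. Consider the equations
\[
A\sum_{j=0}^L2^jz^{(j)}-\sum_{j\ge0,\ 2^j\le r}2^jy^{(j)}=f
\]
in integer vectors $z^{(j)}$ and $y^{(j)}$. In the first case they have a solution with entries in $\{-1,0,1\}$. In the second case every solution has an entry of absolute value greater than $\ell^K/2$.

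Make these equations homogeneous by adding an unknown constrained to equal $1$. For a homogeneous equation $\sum_ja_jd_j=0$, write $a_j=\sum_{l=0}^{L'}2^la_{jl}$ with $a_{jl}\in\{-1,0,1\}$. The equation holds if and only if there are integer carries $h_l$ such that
\[
\sum_ja_{jl}d_j+h_l=2h_{l+1}\quad(0\le l\le L'),\qquad h_0=h_{L'+1}=0 .
\]
If all $|d_j|\le1$, the carries are bounded by the number of terms. Finally, introduce unknowns for negatives and for partial sums. We obtain a short system of $m\le\ell^C$ equations. In the first case it has a solution bounded by $B\le\ell^C$. In the second case it has no solution bounded by $\ell^K/2$. The exponent $C$ does not depend on $K$.

Form (\ref{F}) with $T=\ell^k$. In the first case, Lemma \ref{complete} gives $P\le\ell^CM^{q-p}$. Since $N\le\ell^CM^q$,
\[
N^{p/q-1-\epsilon}P\le\ell^CM^{-q\epsilon}<c_0/2
\]
once the constant $k$ is large. Now choose $K$ so that the bound $CM^{q-1}$ of Lemma \ref{sound} is below $\ell^K/2$. In the second case, the vector given by that lemma must violate an equation, so $P\ge c_0$. The algorithm therefore decides $\mathrm{CVP}_K$.

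\medskip
(c) The reduction from maximum cut in \cite{DJPSY}, together with the PCP theorem, gives a constant $\gamma'>0$ with the following property. In a multigraph with $m$ edges and three terminals, it is NP-hard to determine within $\gamma'm$ the least number $\mathrm{cut}$ of edges whose removal separates the terminals pairwise. We simulate the three labels by the vertices $\omega_1,\omega_2,\omega_3$ of an equilateral triangle inscribed in the unit circle of $\R^2\times\{0\}\subseteq\R^q$.

Let $e_j$ be the coordinate vectors and put
\[
f(u)=-\sum_{k=1}^3|u+\omega_k|-L\sum_{j=3}^q\big(|u+e_j|+|u-e_j|\big).
\]
For large $L$, the minimizers of $f$ on $\Sph^{q-1}$ are exactly the $\omega_k$. To see this, let $u'$ be the projection of $u$ onto the plane. The first sum equals $h(u')=\sum_k(2+2u'\cdot\omega_k)^{1/2}$. On the circle, Ptolemy's theorem gives $h\le4$, with equality only at the $\omega_k$. As $h$ is smooth near these points, compactness gives $h\le4+C(1-|u'|^2)$ on the disc. The second sum is at most $2\sqrt2(q-2)-c(1-|u'|^2)$, with equality when $|u'|=1$. The assertion follows.

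To realize the term $-|u+a|$, join a new site $v$ to $u$ and to a site pinned at $a$. Give both bonds the weight $1/(pR^{p-1})$. Under the constraint $|v|=R$, their least energy is $2R/p-|u+a|+O(1/R)$, uniformly for $|u|\le2$. A well with $\beta=R^2$ and large $\alpha$ imposes this constraint to any desired accuracy. We realize a large multiple of $f$ in this way, with rational data, and add a steep well with $\beta=1$ at $u$. For each small $\delta>0$, this yields a fixed graph attached to $u$ and a constant $A_\delta$. Its least energy $\phi(u)$ satisfies
\[
\phi\ge A_\delta-\delta,\qquad\phi(\omega_k)\le A_\delta+\delta,\qquad
\phi(u)\ge A_\delta+1/\delta\ \ \mbox{if }\min_k|u-\omega_k|>\delta .
\]

Give the edges of the multigraph unit weight, and pin its terminals at rational points within $\delta$ of the $\omega_k$. Attach the above graph to every other vertex, with its energy multiplied by the degree of the vertex. Let $m_0\le2m$ be the sum of these degrees. Then
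\[
|P-A_\delta m_0-3^{p/2}\,\mathrm{cut}|\le C\delta m .
\]
For the upper bound, use an optimal labelling. For the lower bound, round each $u_i$ to the nearest $\omega_k$. An edge that is cut either costs at least $(\sqrt3-2\delta)^p$, or has an end that pays an excess of $1/\delta$ per incident edge. Fix $\delta$ so that the error is below $\gamma'm/2$. Since $P\le C_\delta m$, a ratio close enough to $1$ determines $\mathrm{cut}$ within $\gamma'm$.
\eproof

\section{Realization in the three-dimensional real space}

The complex $\calX$ is highly connected, so a direct drawing in $\R^3$ would have long wires. A flat wire of length $l$ and width $h$ that carries degree one has quadratic energy of order $l/h$. This could exceed the energy of a vortex and destroy the reduction. We avoid the problem by folding each wire into narrow pleats. The wire stays as wide as it is long, but it fits into a thin tube that can be routed freely.

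\begin{thm}\label{three}
Let $q=2$ and $p\in\{2,3\}$. There is $c>0$ such that the following hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\begin{itemize}
\item[\rm(a)] No algorithm has ratio $c\ln N$, for all large $N$, on the instances of {\rm(GL)} in which $V\subset\Z^3$, the bonds are all nearest neighbour pairs in $V$, $w=\alpha=\beta=1$, and $|g_i|=1$. The same is true under the additional constraint $|u_i|=1$ for all $i$.
\item[\rm(b)] No algorithm has ratio $c\ln\alpha$, for all large $\alpha$, for the infimum of {\rm(\ref{cont})} over $W^{1,p}(\Omega;\R^2)$ in the following setting. The integer $1/h$ is given in unary, $\alpha=h^{-p}$, and $\Omega\subset[0,1]^3$ is the interior of a union of cubes of the grid $h\Z^3$. The field equals a given piecewise trilinear function on some of these cubes and is free elsewhere.
\end{itemize}
Neither problem has an algorithm of constant ratio unless $\mathrm P=\mathrm{NP}$.
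\end{thm}
\proof Take a system from Proposition \ref{lin} and its two-dimensional complex $\calX$.

\medskip\noindent\emph{Step 1: folding.} Number the unknowns, the equations and the wires by consecutive positive integers $v$, $e$ and $o$. Let $H=100m$ and define the zigzag
\[
Z(s)=\big(\dist(s,H^{-1}\Z),\ s/H\big).
\]
Define $\psi:\calX\to\R^3$ by
\[
\psi(t,s)=\big(t,\ Z(s)+H^{-1}\sigma(t)\big),
\]
with the following offsets $\sigma(t)\in\R^2$. In the cell of equation $e$, take $\sigma=(0,12e)$. Suppose that wire $o$ joins the unknown $v$ to the $j$-th input of $e$. Then $\sigma$ is piecewise linear, with the values
\[
(0,2v),\qquad(o,2v),\qquad(o,12e+2j-1),\qquad(0,12e+2j-1)
\]
at $t=0,\frac13,\frac23,1$. Since $Z(s+1)=Z(s)+(0,1/H)$, the map respects the gluing.

It is also injective. The curve $HZ([0,1])$ lies in $[0,\frac12]\times[0,1]$ and is a graph over the second coordinate. For $0<t\le\frac13$, the offsets of two wires either differ by at least $2$ in the second coordinate, or differ by a nonzero amount in the first coordinate only. In the middle third, their first coordinates differ by at least $1$. In the last third, their second coordinates differ by at least $2$. In each case the two cross sections are disjoint. The images of distinct equation cells are disjoint as well.

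Cut the cells along $t\in\frac13\Z$ and $s\in\frac1{2H}\Z$ into $O(m^2)$ closed rectangles, called \emph{patches}. A point lies in $O(1)$ patches, because the number of occurrences is bounded. On each patch $\psi$ is affine, and $|\sigma'|\le H$ gives
\begin{equation}\label{bilip}
\tfrac13|\xi-\xi'|\le|\psi(\xi)-\psi(\xi')|\le3|\xi-\xi'| .
\end{equation}
There is also an integer $\Gamma=m^{O(1)}$ with the following property.
\begin{itemize}
\item[$(*)$] Let $r\le1/\Gamma$. All patches whose images come within distance $r$ of a given point $y\in\R^3$ have a common point. Any two of them have a common point whose image is within $\Gamma r$ of $y$.
\end{itemize}
Indeed, each image is a parallelogram defined by six linear inequalities with integer coefficients of size $m^{O(1)}$. Consider at most four images. If their intersection is empty, Farkas' lemma and Cramer's rule show that every point violates one of the inequalities by at least $m^{-O(1)}$. If it is nonempty, Hoffman's error bound for the system holds with constant $m^{O(1)}$, again by Cramer's rule. Helly's theorem passes from four images to any number, and injectivity of $\psi$ gives $(*)$.

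\medskip\noindent\emph{Step 2: the instances.} Put $T=(m\Gamma)^{p+2}$, take $M$ and $\kappa$ as in Section \ref{circuit}, and let $\Psi=M\psi$. Define
\[
V=\{i\in\Z^3:\dist(i,\Psi(\calX))\le T\},\qquad S=\{i\in\Z^3:\dist(i,\Psi(\calX_0))\le T\}.
\]
For $i\in V\setminus S$, choose $\pi(i)\in\calX$ with $\Psi(\pi(i))$ nearest to $i$. For $i\in S$, choose $\pi(i)\in\calX_0$ in the same way and put $g_i=g(\pi(i))$. These are rational unit vectors, and the construction takes polynomial time. Let $P$ be the minimum of this lattice instance.

Let $\Omega$ be the interior of the union of the unit lattice cubes with all vertices in $V$. On the cubes with all vertices in $S$, prescribe the trilinear interpolant of the $g_i$. Let $P_c$ be the resulting infimum of $I^1$. We claim that
\begin{equation}\label{PcP}
P_c\le CP .
\end{equation}
By truncation, some lattice minimizer has all $|u_i|\le1$. In a unit cube, $1-|\tilde u|^2$ is a weighted mean of the numbers $1-|u_i|^2$ plus the weighted variance of the $u_i$. The square of that variance is at most $C\sum|u_i-u_j|^4\le C\sum|u_i-u_j|^p$, summed over the edges of the cube. Hence $I^1(\tilde u)\le CE(u)$, which proves (\ref{PcP}).

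\medskip\noindent\emph{Step 3: the upper bound.} Suppose that a vector with entries in $\{-1,0,1\}$ violates $m'$ equations. Take $U$ from Lemma \ref{complete}, with each $\xi_0$ at the centre of a patch. The field $u_i=U(\pi(i))$ is admissible and consists of unit vectors.

For a bond $i\sim j$, both $\Psi(\pi(i))$ and $\Psi(\pi(j))$ lie within $2T$ of $i$. By $(*)$ and (\ref{bilip}), one of two alternatives holds. Either $\pi(i)$ and $\pi(j)$ lie in one patch, at distance at most $9T/M$, or each lies within $12\Gamma T/M$ of a common boundary point of their two patches. Call the bond \emph{exceptional} if $\pi(i)$ or $\pi(j)$ is within $12\Gamma T/M$ of the boundary of its patch. Every bond with a pinned end is exceptional.

The exceptional bonds lie within $C\Gamma T$ of $O(m^2)$ segments of length $O(M)$. So there are at most $Cm^2M(\Gamma T)^2$ of them. For such a bond, the points in the alternative above are at distance at least $1/(8H)$ from any $\xi_0$ in their cells. Thus $|u_i-u_j|\le Cm\Gamma T/M$ by Lemma \ref{complete}. The total energy of the exceptional bonds is at most
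\[
C(m\Gamma)^{p+2}\,T^{p+2}M^{1-p}=CTM^{2-p}.
\]

For any other bond, $\Psi\circ\pi$ acts on both ends as the orthogonal projection onto the plane of one patch. Hence $|\pi(i)-\pi(j)|\le3/M$. Only $O(T)$ such bonds project into a given mesh square of side $1/M$, since they lie in $O(1)$ prisms of height $2T$ and bounded base. Summing as in Lemma \ref{complete}, we obtain
\begin{equation}\label{up}
P\le E(u)\le CT\,(mM^{2-p}+m'\kappa).
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound.} Let $v$ be admissible for $P_c$. Choose $a$ uniformly from the ball of radius $T/2$ about the origin. Define a field on the sites $\xi$ of $\calX$ by
\[
u^a(\xi)=v(\Psi(\xi)+a).
\]
For $\xi\in\calX_0$ and almost every $a$, this value is a mean of values $g(\pi(i))$ with $i\in S$ and $|i-\Psi(\xi)|\le T$. The map $g$ has a continuous extension to $\calX$ that is $C$-Lipschitz on each cell: take $\nu$ on the wires and $(2-t)\nu+(t-1)g(2,s)$ on the equation cells. So $(*)$ and (\ref{bilip}) give $|u^a(\xi)-g(\xi)|\le C\Gamma T/M\le1/10$. Lemma \ref{sound} therefore applies to $u^a$.

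Neighbouring sites have images at distance at most $3$, and the shifted segment between the images lies in $\Omega$. Integrate along this segment and average over $a$. The mean energy of the well at $\xi$, or of a bond at $\xi$, is then at most
\[
CT^{-3}\int_{\{y\in\Omega:\ |y-\Psi(\xi)|\le T\}}|\nabla v|^p+(|v|^2-1)^2 .
\]
By $(*)$, only $O(1)$ patches have a $\Psi$-image within distance $T$ of a given point $y$. By (\ref{bilip}), $y$ is thus counted for $O(T^2)$ sites, and for only $O(T)$ sites on cell boundaries. Hence
\[
\Ex\,\calF(u^a)\le CT^{-3}(T^2+T\cdot T)\,I^1(v)\le CI^1(v)/T .
\]
In case (N), Lemma \ref{sound} and (\ref{PcP}) give
\begin{equation}\label{low}
CP\ge P_c\ge cT\kappa m .
\end{equation}

\medskip\noindent\emph{Step 5: the gap.} In case (Y), (\ref{up}) and (\ref{PcP}) bound both $P$ and $P_c$ by $CT\kappa m/\ln m$. The minimum over unit vectors obeys the same bound, and it is never below $P$. Comparing with (\ref{low}), we get a gap of $c\ln m$ for all three problems, while $\ln N\le C\ln m$. A lattice translation and a dilation by $h=1/(3M)$ place $\Omega$ in $[0,1]^3$. They turn $I^1$ into $h^{p-3}I^\alpha$ with $\alpha=h^{-p}$, and $\ln\alpha\le C\ln m$. This proves (a) and (b). With $m'\le\delta m$ in (\ref{up}), the gap is at least $c/\delta$ for large $m$, which proves the last assertion.
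\eproof

\section{An example: the square grid}\label{example}

We show that the constant $1/4$ in Theorem \ref{gap} is attained on the uniform grid of the square, the grid from which \cite{FGLSX} starts.

Let $p=q=2$, let $Q=[0,M]^2$ for a large integer $M$, and take $E=E_Q$, so that $N=(M+1)^2$. Let $\varphi$ be a conformal map of the unit square onto the unit disc. By Schwarz reflection, it is smooth on the closed square. Pin the boundary sites to $g_i=\varphi(i/M)$.

The map $(2\varphi,\,1-|\varphi|^2)/(1+|\varphi|^2)$ sends the square conformally onto the upper unit hemisphere. Its values on the grid are feasible in (\ref{lift}). Their energy converges to the Dirichlet integral of the map, which is twice the area of the hemisphere. Hence
\[
D\le4\pi+o(1).
\]

Let $u$ be a minimizer of (GL). By Theorem \ref{alg}, $E(u)\le C\ln M$. Fix $\theta\in(0,1)$. The set $\{|\tilde u|<\theta\}$ lies in at most $C_\theta\ln M$ unit squares. On $\partial Q$, for large $M$, the map $\tilde u$ has modulus at least $\theta$, degree one, and gradient $O(1/M)$. Extend it along rays from the centre. The Dirichlet integral of the extension outside $Q$, within distance $2M$ of $Q$, is $O(1)$. For bilinear interpolation, convexity gives $\int_Q|\nabla\tilde u|^2\le E(u)$. Lemma \ref{balls} with $r_1=M$ now yields
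\[
P\ge2\pi\theta^2(\ln M-\ln\ln M)-C_\theta .
\]
Letting $\theta$ tend to $1$, we obtain $P\ge(\pi-o(1))\ln N$. Together with Theorem \ref{gap},
\[
P/D=(\tfrac14+o(1))\ln N .
\]
The primal field must contain a vortex. The dual of the dual avoids it at bounded cost by turning into the extra dimension.

\section{Conclusions}

Canonical duality is exact for a single double well. For the discrete Ginzburg-Landau energy with $N$ wells, it loses at most a constant factor when $p<q$, a factor $O(\log N)$ when $p=q$, and a factor $O(N^{p/q-1})$ when $p>q$. Under the assumptions of Theorem \ref{hard}, no polynomial-time method on general graphs achieves an approximation scheme in the first case, a smaller order in the second, or a smaller exponent in the third. For the quadratic gradient term, this separates two-component fields, which admit no constant ratio unless $\mathrm P=\mathrm{NP}$, from three-component fields, whose minimum lies between $D$ and $2D$.

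Our hard instances in space use three dimensions and have many holes with free boundary. We do not know whether a constant ratio is possible for $p=q=2$ on all planar domains, although Section \ref{example} shows that the canonical dual value does not provide one. The exact duality gap for $p=2$ and $q\ge3$ also remains to be found.

\begin{thebibliography}{99}\small
\bibitem{Agrawal} R. Agrawal, L. Ciarpaglini, P. Mansueto, E. Marinari, M. Sciandrone, D. Scuppa and E. Trasatti, Nonconvex optimization methods for ground states in disordered continuous-spin models, arXiv:2605.05070.
\bibitem{Bach} F. Bach, Submodular functions: from discrete to continuous domains, {\it Math. Program.} 175 (2019).
\bibitem{BBH} F. Bethuel, H. Brezis and F. H\'elein, {\it Ginzburg-Landau Vortices}, Birkh\"auser, 1994.
\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho and F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, {\it Proc. ICALP}, 2010.
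\bibitem{CF} C. Chen and D. Freedman, Hardness results for homology localization, {\it Discrete Comput. Geom.} 45 (2011).
\bibitem{Condat} L. Condat, Tikhonov regularization of circle-valued signals, {\it IEEE Trans. Signal Process.} 70 (2022).
\bibitem{DJPSY} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis, The complexity of multiterminal cuts, {\it SIAM J. Comput.} 23 (1994).
\bibitem{FGLSX} S.-C. Fang, D. Y. Gao, G.-X. Lin, R.-L. Sheu and W.-X. Xing, Double well potential function and its optimization in the $n$-dimensional real space -- Part I, arXiv:1410.5925.
\bibitem{GS} D. Y. Gao and G. Strang, Geometric nonlinearity: potential energy, complementary energy, and the gap function, {\it Quart. Appl. Math.} 47 (1989).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, {\it Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
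\bibitem{HKL} R. Hardt, D. Kinderlehrer and F.-H. Lin, Stable defects of minimizers of constrained variational principles, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 5 (1988).
\bibitem{HKLT} P. Harsha, S. Khot, E. Lee and D. Thiruvenkatachari, Improved 3LIN hardness via linear label cover, {\it Proc. APPROX/RANDOM}, LIPIcs 145 (2019), 9:1--9:16.
\bibitem{Hastad} J. H\aa stad, Some optimal inapproximability results, {\it J. ACM} 48 (2001).
\bibitem{Heilman} S. Heilman, Sharp hardness for MAX-3-CUT and Quantum MAX-CUT, arXiv:2608.00333.
\bibitem{INSZ} R. Ignat, L. Nguyen, V. Slastikov and A. Zarnescu, On the uniqueness of minimisers of Ginzburg-Landau functionals, {\it Ann. Sci. \'Ec. Norm. Sup\'er.} 53 (2020).
\bibitem{Jerrard} R. L. Jerrard, Lower bounds for generalized Ginzburg-Landau functionals, {\it SIAM J. Math. Anal.} 30 (1999).
\bibitem{KOWZ} A. Krokhin, J. Opr\v sal, M. Wrochna and S. \v Zivn\'y, Topology and adjunction in promise constraint satisfaction, {\it SIAM J. Comput.} 52 (2023).
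\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, {\it J. Comput. System Sci.} 43 (1991).
\bibitem{Peikert} C. Peikert, A decade of lattice cryptography, {\it Found. Trends Theor. Comput. Sci.} 10 (2016).
\bibitem{Sandier} E. Sandier, Lower bounds for the energy of unit vector fields and applications, {\it J. Funct. Anal.} 152 (1998).
\bibitem{XSFX} Y. Xia, R.-L. Sheu, S.-C. Fang and W. Xing, Double well potential function and its optimization in the $n$-dimensional real space -- Part II, arXiv:1404.1963.
\end{thebibliography}

\end{document}
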